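\documentclass[11pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dft}{def}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Comp}{\mathbb C}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\one}{\mathbf 1}

\title[Distance to a Kronecker structure]{The Distance to a Kronecker Structure at Infinity:\\ a Formula for Index Two and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
An exact singular value formula is given for the spectral norm distance from a square pencil to the regular pencils with any prescribed structure of index at most two at infinity. Both coefficients are perturbed and no genericity is assumed. The distance is computable in polynomial time for these structures, and also for structures of bounded defect (algebraic minus geometric multiplicity). In contrast, it is NP-hard to approximate, even within an exponential factor, along every efficiently generated sequence of structures of index at least three and polynomially growing defect. One block of size three among many blocks of size two is enough. A complete dichotomy follows for classes of structures closed under deleting and shortening blocks.
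\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The Kronecker form depends discontinuously on the pencil. For inexact data one can therefore only ask which Kronecker structures occur nearby, and the staircase algorithm may miss such structures \cite{EM}. Recently, Blazhko and Wojtylak \cite{BW} proposed to detect the \emph{index}, that is, the maximal size of a block at infinity, from the eigenvalues of perturbed pencils. They proved that proximity to a pencil whose blocks at infinity all have size two forces a square-root behavior of these eigenvalues. They interpret their method as an approach to a distance problem, but the passage from the observed eigenvalues back to the distance is supported there by heuristic evidence only.

In this paper we study the distance problem itself, for an arbitrary structure at infinity. Let $\mu=(\mu_1\geq\dots\geq\mu_g\geq1)$ be a partition with $|\mu|:=\sum_i\mu_i\leq n$. Let $\mathcal K_\mu$ be the set of regular $n\times n$ pencils whose Kronecker blocks at infinity have exactly the sizes $\mu_1,\dots,\mu_g$. With $\norm{\cdot}$ denoting the spectral norm, we put
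\begin{equation}\label{dist}
d_\mu(E,A):=\inf\big\{\norm{[\Delta_E\ \ \Delta_A]}:\ \lambda(E+\Delta_E)-(A+\Delta_A)\in\mathcal K_\mu\big\}.
\end{equation}
We call $\mu_1$ the \emph{index} and $\dft\mu:=\sum_i(\mu_i-1)$ the \emph{defect} of $\mu$. The first question is\\

(Q1) \emph{How far is a given pencil from a prescribed structure of index two?}\\

We answer it by a formula with one scalar parameter, valid for any number of blocks. Since the fractional expansions behind \cite{BW} exist for every index, one might expect the restriction to index two to be technical. This suggests the second question.\\

(Q2) \emph{For which structures of higher index can the distance be computed, or at least estimated, in polynomial time?}\\

It turns out that the restriction is essential. Once a single block of size three is present, the complexity is governed by the defect, to which the blocks of size two also contribute.

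The closest earlier result is Malyshev's formula \cite{Mal} for the distance from a matrix to the matrices with a prescribed double eigenvalue. Triple eigenvalues were treated in \cite{IN}. Singular value characterizations for higher algebraic multiplicity, under qualification conditions at the optimum, appear in \cite{Men} and, for pencils with one perturbed coefficient, in \cite{KMNT}. Das and Bora \cite{DB} perturb all coefficients, in the norm \eqref{dist} among others, and prescribe one Jordan chain. They give bounds and optimization characterizations, and point to the question of complexity through a link with structured singular values. Lower bounds on both the algebraic and the geometric multiplicity are handled in \cite{LSS} by local optimization. We refer to \cite{MMW} for the structured distance to higher index of dissipative Hamiltonian pencils and to \cite{NP} for a survey. We are not aware of an earlier exact formula covering all structures of index two, or of a hardness result for structures of bounded index.

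%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Results for index two}
The symbol $\sigma_{-j}(X)$ stands for the $j$-th smallest singular value of a square matrix $X$.

\begin{theorem}\label{thm:formula}
Let $\lambda E-A\in\Comp^{n,n}[\lambda]$ be any pencil, regular or singular. Let $\mu$ consist of $p$ ones and $q$ twos, where $1\leq p+2q\leq n$. Then
\begin{equation}\label{formula}
d_\mu(E,A)=\max\left\{\sigma_{-(p+q)}(E),\ \max_{0\leq\theta\leq\pi/2}\sigma_{-(p+2q)}\left(\begin{bmatrix}\cos\theta\,E&0\\ \sin\theta\,A&E\end{bmatrix}\right)\right\}.
\end{equation}
If $E$ and $A$ are real, then restricting \eqref{dist} to real perturbations does not change the infimum.
\end{theorem}

Let us list some special cases and variants.
\begin{itemize}
\item The structures considered in \cite{BW} are those with $p=0$. The first term in \eqref{formula} is then the value of the second at $\theta=0$. In the norm $\max\{\norm{\Delta_E},\norm{\Delta_A}\}$ used there, the distance to $\mathcal K_\mu$ lies between $d_\mu/\sqrt2$ and $d_\mu$. We do not require the perturbed leading coefficient to be semidefinite.
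\item Corollary~\ref{cor:matrix} is the version for matrices, such as the shifted Cayley transform in \cite{BW}. It contains Malyshev's formula and gives the distance to the square-zero matrices.
\item Finite eigenvalues are covered by Remark~\ref{rem:finite}.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Complexity results}
We use the bit model. The input matrices have entries with rational real and imaginary parts, and partitions are written in unary.

\begin{theorem}\label{thm:easy}
Fix $r\in\mathbb N$. Given $E$, $A$, $b\in\mathbb N$ and a partition $\mu$ with $\mu_1\leq2$ or $\dft\mu\leq r$, one can compute $d_\mu(E,A)$ with error at most $2^{-b}$ in time polynomial in $b$ and the size of the input.
\end{theorem}

The next theorem applies whatever the shape of the partitions.

\begin{theorem}\label{thm:hard}
Fix $c\in\mathbb N$. Let $\mu^{(1)},\mu^{(2)},\dots$ be partitions of index at least three, such that $\dft\mu^{(r)}\geq r$ and $\mu^{(r)}$ can be written down in time polynomial in $r$. Then it is NP-hard, given $\mu=\mu^{(r)}$, a matrix $E\in\mathbb Q^{n,n}$ with $\norm E\leq1$ and a rational $\delta>0$, to distinguish between
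\[
d_\mu(E,I)\leq\delta\qquad\text{and}\qquad d_\mu(E,I)\geq2^{n^c}\delta .
\]
\end{theorem}

For example, the distance is explicit for $(2,2,\dots,2)$, but cannot be approximated in polynomial time for $(3,2,\dots,2)$ or for $(3,3,\dots,3)$, unless $\mathrm P=\mathrm{NP}$. Randomized polynomial time methods, including those based on spectra of random perturbations, are excluded unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The two theorems combine as follows.

\begin{corollary}\label{cor:dich}
Let $\mathcal F$ be a set of partitions closed under deleting and shortening parts. If the members of $\mathcal F$ of index at least three have bounded defect, then $d_\mu$, $\mu\in\mathcal F$, is computable in polynomial time in the sense of Theorem~\ref{thm:easy}. Otherwise it is NP-hard to approximate within the factor $2^{n^c}$, for every fixed $c$.
\end{corollary}

Theorem~\ref{thm:hard} is a worst-case statement. In our instances $\delta$ is exponentially small and the entries of $E$ have very different magnitudes. The exponent of the running time in Theorem~\ref{thm:easy} grows with $r$.

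%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Organization of the paper}
In Section~\ref{sec:formula} we express the inequality $d_\mu<\delta$ through Hermitian forms and prove Theorem~\ref{thm:formula}. The same forms yield Theorem~\ref{thm:easy} in Section~\ref{sec:easy}. Section~\ref{sec:transfer} shows that the distance \eqref{dist} can simulate bilinear problems with two matrix unknowns. Three such problems are constructed in Section~\ref{sec:hard}, where Theorem~\ref{thm:hard} and Corollary~\ref{cor:dich} are proved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theorem~\ref{thm:formula}: Hermitian forms, proof, and corollaries}\label{sec:formula}

For a Hermitian matrix $H$ we write $H(x):=x^*Hx$ and denote by $\nu(H)$ the number of positive eigenvalues. Recall that a subspace on which $H$ is positive definite is contained in such a subspace of dimension $\nu(H)$. By $J_\mu$ we denote the nilpotent Jordan matrix with block sizes $\mu_i$, and by $P_{\mathcal X}$ the orthogonal projection onto $\mathcal X$.

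For $\delta>0$ consider the form
\[
Q(u,v):=\delta^2\big(\norm u^2+\norm v^2\big)-\norm{Eu+Av}^2,\qquad u,v\in\Comp^n .
\]
If $\delta$ is not a singular value of $E$, we set
\begin{equation}\label{HZS}
H:=\delta^2I-E^*E,\qquad Z:=H^{-1}E^*A,\qquad S:=\delta^2I-A^*A-Z^*HZ .
\end{equation}
Completing the square gives
\begin{equation}\label{square}
Q(u,v)=H(u-Zv)+S(v).
\end{equation}
A pair $(V,J)\in\Comp^{n,\ell}\times\Comp^{\ell,\ell}$ is called \emph{positive} if $Q(Vw,-VJw)>0$ for all $w\neq0$.

\begin{proposition}\label{prop:pos}
If $EV=AVJ_\mu$ for some $V$ of full column rank, then $d_\mu(E,A)=0$. For an arbitrary pencil and $|\mu|\leq n$ the following are equivalent:
\begin{enumerate}[\rm (i)]
\item $d_\mu(E,A)<\delta$;
\item $(V,J_\mu)$ is positive for some $V$;
\item $(V,J)$ is positive for some $V$ and some limit $J$ of matrices similar to $J_\mu$.
\end{enumerate}
The same holds with all matrices and perturbations real.
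\end{proposition}

\begin{proof}
For the first claim let $V^+$ be a left inverse of $V$. Choose a small $\varepsilon\geq0$ with $A':=A+\varepsilon I$ invertible, and put
\[
E':=E+\varepsilon VJ_\mu V^++\varepsilon'A'(I-VV^+).
\]
Then $A'^{-1}E'V=VJ_\mu$. In the map induced by $A'^{-1}E'$ on $\Comp^n/\ran V$ the parameter $\varepsilon'$ appears as the summand $\varepsilon'I$. This map is invertible for all but finitely many $\varepsilon'$, and then $\lambda E'-A'\in\mathcal K_\mu$.

Assume (i) and take a perturbation in \eqref{dist} of norm less than $\delta$. The Weierstrass form provides $V$ of full column rank with $(E+\Delta_E)V=(A+\Delta_A)VJ_\mu$. Thus
\[
EVw-AVJ_\mu w=-[\Delta_E\ \ \Delta_A]\begin{bmatrix}Vw\\-VJ_\mu w\end{bmatrix},
\]
which gives (ii). Clearly (ii) implies (iii).

Assume (iii). Positivity is an open condition, so we may suppose that $V$ has full column rank and $J=RJ_\mu R^{-1}$. Replacing $V$ by $VR$, we may take $J=J_\mu$. The form $Q$ is positive definite on $\mathcal W:=\{(Vw,-VJ_\mu w):w\in\Comp^{|\mu|}\}$. Hence $[\Delta_E\ \ \Delta_A]:=-[E\ \ A]P_{\mathcal W}$ has norm less than $\delta$. The first claim applies to the perturbed pencil, and (i) follows. No step leaves the real field if the data are real.
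\end{proof}

The next result was announced by Karow \cite{Kar}. As that source is an abstract, we include a proof.

\begin{proposition}\label{prop:karow}
Let $H,S$ be Hermitian matrices with $\nu((1-t)H+tS)\geq r$ for all $t\in[0,1]$. Then both are positive definite on a common subspace of dimension $r$. For real $H,S$ the subspace may be chosen real.
\end{proposition}

\begin{proof}
By compactness, for small $\varepsilon>0$ the hypothesis persists for all pairs close to $(H-\varepsilon I,S-\varepsilon I)$. It suffices to prove the claim for one such pair. So we may assume that $H$ is invertible and $H^{-1}S$ has distinct eigenvalues.

Eigenvectors for eigenvalues $\alpha\neq\bar\beta$ are orthogonal with respect to both forms. Therefore the space splits, orthogonally for both forms, into lines belonging to the real eigenvalues and planes belonging to the pairs of nonreal eigenvalues. For real data the splitting is real. We look for $r$ vectors, positive for both forms, that lie in sums of pairwise disjoint groups of summands.

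On each plane every nontrivial real combination of $H$ and $S$ is nonsingular. It can be joined to its negative through such combinations, so it is indefinite. Choose a basis of the plane in which $H-S=\diag(1,-1)$ and the off-diagonal entry $b$ of $H$ is nonnegative. For a suitable real $\gamma$ we have $H-\gamma(H-S)=\left[\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right]$, whence $b>|a|$. The vector $x=(1,1)$ satisfies $H(x)=S(x)=2(a+b)>0$. So each plane contributes exactly one to $\nu((1-t)H+tS)$ for every $t$, and supplies one vector. The same is true of each line on which both forms are positive.

Suppose that $k>0$ vectors are still missing. On each remaining line the function $f_x(t):=(1-t)H(x)+tS(x)$, $t\in[0,1]$, is positive exactly on an interval $[0,a)$, on an interval $(b,1]$, or nowhere. These intervals cover every $t\in[0,1]$ at least $k$ times, so there are at least $k$ of each kind. Order their endpoints as $a_1\geq a_2\geq\cdots$ and $b_1\leq b_2\leq\cdots$. Then
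\[
a_i>b_{k+1-i},\qquad i=1,\dots,k,
\]
since otherwise $t=a_i$ would be covered at most $(i-1)+(k-i)$ times. On the two corresponding lines choose $x,y$ with $f_x(t)=a_i-t$ and $f_y(t)=t-b_{k+1-i}$. Then $H(x+y)=S(x+y)=a_i-b_{k+1-i}>0$. This supplies the missing vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $\ell:=p+2q$, let $T_\theta(E,A)$ be the block matrix in \eqref{formula}, and let $\omega$ be the right-hand side of \eqref{formula}.

First we show that $d_\mu\geq\omega$. Take $\Delta=[\Delta_E\ \ \Delta_A]$ such that the perturbed pencil $\lambda E'-A'$ belongs to $\mathcal K_\mu$. Then $\dim\ker E'=p+q$, so $\sigma_{-(p+q)}(E)\leq\norm\Delta$. Let $E'V=A'VJ_\mu$ with $V$ of full column rank. Since $J_\mu^2=0$, for $\theta>0$ the vectors $(VJ_\mu w,-\sin\theta\,Vw)$ form an $\ell$-dimensional subspace of $\ker T_\theta(E',A')$. Moreover, for $x=(x_1,x_2)$,
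\[
\norm{T_\theta(\Delta_E,\Delta_A)x}^2=\norm{\Delta\begin{bmatrix}\cos\theta\,x_1\\0\end{bmatrix}}^2+\norm{\Delta\begin{bmatrix}x_2\\ \sin\theta\,x_1\end{bmatrix}}^2\leq\norm\Delta^2\norm x^2 .
\]
Hence $\sigma_{-\ell}(T_\theta(E,A))\leq\norm\Delta$, and by continuity this holds also for $\theta=0$.

Now let $\delta>\omega$ be different from the singular values of $E$. With $t=\sin^2\theta$, formula \eqref{square} gives
\begin{align*}
\delta^2\norm x^2-\norm{T_\theta(E,A)x}^2&=(1-t)H(x_1)+Q(x_2,\sin\theta\,x_1)\\
&=\big((1-t)H+tS\big)(x_1)+H(x_2-\sin\theta\,Zx_1).
\end{align*}
By the law of inertia, the inequality $\delta>\omega$ is therefore equivalent to
\begin{equation}\label{inertia}
\nu(H)\geq p+q\qquad\text{and}\qquad\nu\big((1-t)H+tS\big)\geq\ell-\nu(H),\quad t\in[0,1].
\end{equation}
Put $r:=\max\{0,\ell-\nu(H)\}$, so that $r\leq q$ and $r\leq\ell-r\leq\nu(H)$. By Proposition~\ref{prop:karow} there is $X\in\Comp^{n,r}$ with $X^*HX>0$ and $X^*SX>0$. Extend it by $Y\in\Comp^{n,\ell-2r}$ so that $[X\ \ Y]^*H[X\ \ Y]>0$. For $w=(w_1,w_2,w_3)\in\Comp^r\times\Comp^r\times\Comp^{\ell-2r}$ define
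\[
Jw:=(w_2,0,0),\qquad Vw:=Xw_1-ZXw_2+Yw_3 .
\]
By \eqref{square},
\[
Q(Vw,-VJw)=H(Xw_1+Yw_3)+S(Xw_2),
\]
so $(V,J)$ is positive. The matrix $J$ has $r$ Jordan blocks of size two and $p+2(q-r)$ of size one. Joining $q-r$ pairs of the latter by small entries shows that $J$ is a limit of matrices similar to $J_\mu$. Proposition~\ref{prop:pos} yields $d_\mu<\delta$, and so $d_\mu\leq\omega$. For real $E,A$ the whole construction is real.
\end{proof}

\begin{corollary}\label{cor:matrix}
Let $M\in\Comp^{n,n}$, $M_\gamma:=\left[\begin{smallmatrix}M&0\\ \gamma I&M\end{smallmatrix}\right]$, and let $\mu$ be as in Theorem~\ref{thm:formula}. The spectral norm distance from $M$ to the matrices with Jordan structure $\mu$ at zero equals
\[
\omega:=\max\Big\{\sigma_{-(p+q)}(M),\ \sup_{\gamma\geq0}\sigma_{-(p+2q)}(M_\gamma)\Big\}.
\]
In particular, $\min\{\norm{M-X}:X^2=0\}=\sup_{\gamma\geq0}\sigma_{-n}(M_\gamma)$.
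\end{corollary}

\begin{proof}
A perturbation $\Delta$ of $M$ changes $M_\gamma$ by $\Delta\oplus\Delta$, so the lower bound follows as above. For $\varepsilon>0$ and $\gamma=\varepsilon^{-1}\sin\theta$ we have $T_\theta(\varepsilon M,I)=\varepsilon(\cos\theta\,I\oplus I)M_\gamma$. Hence $d_\mu(\varepsilon M,I)\leq\varepsilon\omega$. Take a corresponding perturbation of norm at most $\varepsilon\omega+\varepsilon^2$. The matrix $(I+\Delta_A)^{-1}(M+\varepsilon^{-1}\Delta_E)$ has the required structure and lies within $\omega+O(\varepsilon)$ of $M$ as $\varepsilon\to0$.

For the last claim take $q=\lfloor n/2\rfloor$ and $p=n-2q$. The closure of the target set is then $\{X:X^2=0\}$, and $\sigma_{-(p+q)}(M)=\sigma_{-n}(M_0)$.
\end{proof}

\begin{remark}\label{rem:finite}
To prescribe the blocks at $\lambda_0\in\Comp$, replace $(E,A)$ by
\[
(1+|\lambda_0|^2)^{-1/2}\big(A-\lambda_0E,\ E+\bar\lambda_0A\big).
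\]
This moves the blocks at $\lambda_0$ to infinity. It multiplies $[E\ \ A]$ from the right by a unitary matrix, so it preserves the norm in \eqref{dist}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:easy}}\label{sec:easy}

We use the following result of Grigoriev and Pasechnik. It is \cite[Theorem~1.2 and Corollary~1.6]{GP}, applied to a sum of squares.

\begin{theorem}\label{thm:GP}
Fix $k$. It can be decided in polynomial time whether $k$ polynomial equations of degree at most two, with rational coefficients and any number of unknowns, have a common real solution.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Proposition~\ref{prop:pos}, applied to the zero pencil, shows that $d_\mu\leq\norm{[E\ \ A]}$. By bisection it is enough to decide whether $d_\mu<\delta$ for a rational $\delta>0$. Trying $n+1$ equally spaced points in the middle third of the current interval, we ensure that $\delta$ is not a singular value of $E$. The matrices \eqref{HZS} are then computed exactly.

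Let $\mu_1\leq2$. We have to check \eqref{inertia}. By Descartes' rule, which is exact for polynomials with only real roots, $\nu((1-t)H+tS)$ is the number of sign changes in the coefficients of the characteristic polynomial. These coefficients are rational polynomials in $t$ of degree at most $n$. Their sign patterns on $[0,1]$ can be listed in polynomial time by real root isolation, see \cite[Chapter~10]{BPR}.

Let now $\mu_1\geq3$ and $\dft\mu\leq r$. Write $J_\mu=J\oplus0_p$, where $J$ collects the blocks of size at least two. The size $\ell$ of $J$ is at most $2r$, while $p$ may be large. For $V\in\Comp^{n,\ell}$ consider the form
\[
\widetilde Q(w,u):=Q(Vw+u,-VJw)=H(u+Vw+ZVJw)+S(VJw)
\]
on $\Comp^\ell\times\Comp^n$. Let $G_1(V)$ be the matrix of $w\mapsto\widetilde Q(w,0)$ and let $G_2(V):=(VJ)^*SVJ$. Then $\nu(\widetilde Q)=\nu(H)+\nu(G_2(V))$.

Condition (ii) of Proposition~\ref{prop:pos} says that, for some $V$, the form $\widetilde Q$ is positive definite on an $(\ell+p)$-dimensional subspace containing $\Comp^\ell\times\{0\}$. Thus $d_\mu<\delta$ if and only if, for some $V$,
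\[
G_1(V)>0\qquad\text{and}\qquad\nu(G_2(V))\geq j:=\max\{0,\ell+p-\nu(H)\}.
\]
This is impossible if $j>\ell$. Otherwise, as $V$ may be rescaled, it is equivalent to the solvability of
\[
G_1(V)=I+RR^*,\qquad G_2(V)=\Sigma,\qquad\Sigma U=U',\qquad U^*U'=I_j
\]
in $V$, $R,\Sigma\in\Comp^{\ell,\ell}$ and $U,U'\in\Comp^{\ell,j}$. These are $O(r^2)$ real equations of degree at most two, and Theorem~\ref{thm:GP} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bilinear problems}\label{sec:transfer}

We reduce from one-in-three satisfiability without negations, which is NP-complete \cite[Problem~LO4]{GJ}. An instance consists of $h$ variables and $m$ clauses, each being a set of three variables. It is \emph{solvable} if some set of variables meets every clause exactly once. In terms of the incidence matrix $M\in\{0,1\}^{m,h}$ and the all-ones vector $\one$, this means that
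\begin{equation}\label{sat}
M\xi+\one=0\quad\text{for some }\xi\in\{-1,1\}^h .
\end{equation}
By integrality, $\norm{M\xi+\one}<1$ already implies \eqref{sat}.

Let $F$ be an $N\times N$ matrix polynomial and let $\mu$ have $g\leq N$ parts. Let $k_1\geq\dots\geq k_N$ be the orders of vanishing at zero of the diagonal entries of the Smith form of $F$, with $\infty$ allowed. We say that $F$ \emph{contains} $\mu$ if $k_i\geq\mu_i$ for $i\leq g$. The \emph{residual} $\res_\mu F$ is the largest modulus of the coefficient of $\lambda^j$ in a minor of order $N-i$, taken over all such minors and all
\[
0\leq i<g,\qquad0\leq j<\mu_{i+1}+\dots+\mu_g .
\]
Minors of order $N-i$ are divisible by $\lambda^{k_{i+1}+\dots+k_N}$, so $\res_\mu F=0$ if $F$ contains $\mu$.

We measure a scalar polynomial by the sum of the moduli of its coefficients. Suppose that the entries of two matrix polynomials of size at most $N$ are bounded by $b\geq1$ and differ by at most $\varepsilon$. By the Leibniz formula their minors, and hence their residuals, differ by at most
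\begin{equation}\label{lip}
\Lambda(N,b)\,\varepsilon,\qquad\Lambda(N,b):=N\cdot N!\,b^N .
\end{equation}

Let $\kappa$ be a partition with $q$ parts and let $\Gamma\in\mathbb N$. An \emph{encoding} of an instance, of type $\kappa$ and radius $\Gamma$, consists of a rational $\eta>0$ and $\Theta\in\mathbb Q^{q+e,q+e}[\lambda]$ of degree less than $\kappa_1$, such that
\begin{equation}\label{Psi}
\Psi(x,y):=[I_q\ \ x]\,\Theta(\lambda)\begin{bmatrix}I_q\\y\end{bmatrix},\qquad x\in\Comp^{q,e},\ y\in\Comp^{e,q},
\end{equation}
has the following two properties.
\begin{enumerate}
\item[(E1)] If the instance is solvable, then $\lambda\Psi(x,y)$ contains $\kappa$ for some real $x,y$ of norm at most $1$.
\item[(E2)] If $\res_\kappa(\lambda\Psi(x,y))\leq\eta$ for some complex $x,y$ of norm at most $\Gamma$, then the instance is solvable.
\end{enumerate}

\begin{proposition}\label{prop:transfer}
Let $\kappa$ consist of some of the parts of $\mu$. From $\mu$, $\kappa$, $\Gamma$ and an encoding of type $\kappa$ and radius $\Gamma$ one can compute in polynomial time $E\in\mathbb Q^{n,n}$ with $\norm E\leq1$ and a rational $\delta>0$, such that $d_\mu(E,I)\leq\delta$ if the instance is solvable and $d_\mu(E,I)\geq\Gamma\delta/4$ otherwise. Here $n=(2q+2e+g)(|\mu|+1)$.
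\end{proposition}

The proof uses a diagonal similarity that amplifies four blocks of an unstructured perturbation and makes the rest negligible. Two of these blocks are $x$ and $y$. The third is small by the scaling, and the fourth is forced to be small by the prescribed geometric multiplicity.

\begin{proof}
\emph{Construction.} With blocks of sizes $q$, $q+e$, $q+e$, put
\[
F_\kappa(\lambda):=\begin{bmatrix}0&[I_q\ \ 0]&0\\0&-I&\lambda\Theta(\lambda)\\ \left[\begin{smallmatrix}I_q\\0\end{smallmatrix}\right]&0&-I\end{bmatrix},\qquad
K(x,y,z,\zeta):=\begin{bmatrix}z&[0\ \ x]&0\\0&0&0\\ \left[\begin{smallmatrix}0\\y\end{smallmatrix}\right]&\left[\begin{smallmatrix}0&0\\0&\zeta\end{smallmatrix}\right]&0\end{bmatrix}.
\]
In $F_\kappa+K(x,y,0,0)$ the trailing $2\times2$ block submatrix has determinant one, and its Schur complement is $\lambda\Psi(x,y)$.

Let $F:=F_\kappa\oplus\diag(\lambda^{\mu_i})$, where $\mu_i$ runs over the parts not used in $\kappa$. Its size is $N=2q+2e+g$, and we pad $K$ with zeros to this size when needed. Put $L:=|\mu|+1$ and write $F=\sum_{j<L}\lambda^jF^{(j)}$. Let $C$ be the block companion matrix of $\lambda^LI+F$, with identities on the block superdiagonal and last block row $-[F^{(0)}\ \cdots\ F^{(L-1)}]$. Its size is $n=NL$. For any $K\in\Comp^{N,N}$ let $\widehat K\in\Comp^{n,n}$ have $K$ in the lower left corner and zeros elsewhere. Then $\lambda I-C+\widehat K$ is unimodularly equivalent to $I\oplus(\lambda^LI+F+K)$, and
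\begin{equation}\label{companion}
\det(\lambda I-C+\widehat K)=\det(\lambda^LI+F+K).
\end{equation}

Let $b\in\mathbb N$ bound the entries of $F$, and set
\[
s:=\lceil2\Gamma\Lambda(N,b+\Gamma)/\eta\rceil,\qquad\rho:=s\Gamma\Lambda(n,1+b+\Gamma s),\qquad\delta_0:=\frac1{\rho^2s}.
\]
Define $D=\diag(D_1,\dots,D_n)$ in terms of the positions of the blocks of $\widehat K(x,y,z,\zeta)$:
\[
D_i=\begin{cases}\rho s&\text{if $i$ is a row index of $z$ and $x$},\\ \rho&\text{if $i$ is a row index of $y$ and $\zeta$},\\ 1/\rho&\text{if $i$ is a column index of $x$ and $\zeta$},\\ 1/(\rho s)&\text{if $i$ is a column index of $z$ and $y$},\\ 1&\text{otherwise}.\end{cases}
\]
The four index sets are disjoint, as $L\geq2$. The map $\Delta\mapsto D\Delta D^{-1}$ multiplies the positions of $x$ and $y$ by $\rho^2s$, those of $z$ by $\rho^2s^2$, those of $\zeta$ by $\rho^2$, and all others by at most $\rho s$. Finally, let $E_0:=D^{-1}CD$, let $a$ be the ceiling of the sum of the moduli of its entries, and put $E:=E_0/a$, $\delta:=\delta_0/a$.

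\emph{Solvable instances.} Take $x,y$ from (E1) and $K=K(x,y,0,0)$. Then $F+K$ contains $\mu$. So does $\lambda^LI+F+K$, because the numbers $\min\{k_i,L\}$ depend only on the matrix polynomial modulo $\lambda^L$. Hence $C-\widehat K$ has an invariant subspace on which it acts as $J_\mu$. The same is true of $E-a^{-1}D^{-1}\widehat KD$. The blocks $x$ and $y$ occupy disjoint rows and columns, so $\|D^{-1}\widehat KD\|\leq\delta_0$. Proposition~\ref{prop:pos} gives $d_\mu(E,I)\leq\delta$.

\emph{The converse.} Suppose that $d_\mu(E,I)<\Gamma\delta/4$. We show that the instance is solvable. Take a perturbation in \eqref{dist} of norm less than $\Gamma\delta/4\leq1/2$. The matrix $(I+\Delta_A)^{-1}(E+\Delta_E)$ has Jordan structure $\mu$ at zero. It differs from $E$ by $(I+\Delta_A)^{-1}(\Delta_E-\Delta_AE)$, which has norm at most $\Gamma\delta$. After multiplying by $a$ we obtain $\Delta$ with
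\[
\norm\Delta\leq\Gamma\delta_0,\qquad\res_\mu(\lambda I-C-D\Delta D^{-1})=0 .
\]
Write $-D\Delta D^{-1}=\widehat K+R$, where $K=K(x,y,z,\zeta)$ and $R$ vanishes on the four blocks. Then
\[
\norm x,\norm y\leq\Gamma,\qquad\norm z\leq\Gamma s,\qquad\norm\zeta\leq\Gamma/s,\qquad|R_{ij}|\leq\Gamma/\rho .
\]
By \eqref{lip} and the choice of $\rho$ we have $\res_\mu(\lambda I-C+\widehat K)\leq1/s$.

Differentiate \eqref{companion} with respect to $i$ entries of $K$ lying in distinct rows and columns. This shows that each minor of $\lambda^LI+F+K$ of order $N-i$ is, up to sign, a minor of $\lambda I-C+\widehat K$ of order $n-i$. As $L>|\mu|$, we get $\res_\mu(F+K)\leq1/s$.

Next we remove the diagonal summand. Regard $\kappa$ as a subsequence of $\mu$, fix $i<q$, and let $\kappa_{i+1}$ stand at position $i'+1$. Take a minor of $F_\kappa+K$ with $i$ rows and columns deleted. Multiply it by $\lambda^k$, where $k$ is the sum of the parts outside $\kappa$ that stand after position $i'+1$. The product is a minor of $F+K$ with $i'$ rows and columns deleted, and $\mu_{i'+1}+\dots+\mu_g=k+\kappa_{i+1}+\dots+\kappa_q$. Consequently,
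\[
\res_\kappa(F_\kappa+K)\leq1/s .
\]

Consider the minor of $F_\kappa+K$ that keeps row $i$ and column $j$ of the first block and all of the other two blocks. At $\lambda=0$ it equals $\pm z_{ij}$, as one sees by expanding along the third block column and then along the second block row. Thus $|z_{ij}|\leq1/s$. All entries of $K$ are now bounded by $\Gamma$, and those of $z$ and $\zeta$ by $\Gamma/s$. A second application of \eqref{lip} gives
\[
\res_\kappa\big(F_\kappa+K(x,y,0,0)\big)\leq\frac{1+\Gamma\Lambda(N,b+\Gamma)}s\leq\eta .
\]
The minors of this matrix that keep the last two block rows and columns are the minors of the Schur complement $\lambda\Psi(x,y)$. Hence (E2) applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We construct encodings of three types, each in time polynomial in $h$, $m$ and $\log\Gamma$, and with $q,e$ independent of $\Gamma$. Two conventions will be used.

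First, $O(\eta)$ denotes a quantity of norm at most $c_0\eta$, where $\log c_0$ is bounded by a fixed polynomial in $h$, $m$ and $\log\Gamma$. The number $\eta\leq1$ is chosen last. The phrase ``for small $\eta$'' means for $\eta=2^{-k}$, with $k$ a sufficiently large polynomial in the same quantities.

Second, we write down an expression $\Phi(X,Y)$ of the form \eqref{Psi} and substitute $X=U_1xV_1$, $Y=Y_0+U_2yV_2$, with rational matrices and $U_1,V_2$ invertible. Then $\Psi(x,y):=U_1^{-1}\Phi(X,Y)V_2^{-1}$ is again of the form \eqref{Psi} and has the same Smith form as $\Phi(X,Y)$. By the Cauchy--Binet formula, the hypothesis of (E2) implies $\res_\kappa(\lambda\Phi)=O(\eta)$.

%--------------------------------------------------------
\subsection{One long block}\label{ss:long}
This is the simplest case, and it is close in spirit to the NP-hardness of pole placement by static output feedback \cite{Fu}. Let $\kappa=(\kappa_1)$ with $\kappa_1>2h+m$. Take $q=1$, $e=h$, $X=hx$ and $Y=hy$. Let $\Phi$ be the scalar polynomial whose $2h+m$ successive coefficients are
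\[
X_i-Y_i,\quad X_iY_i-1\quad(i\leq h),\qquad(MY+\one)_j\quad(j\leq m).
\]
If $\xi$ satisfies \eqref{sat}, then $X^\top=Y=\xi$ gives $\Phi\equiv0$, so (E1) holds.

Under the hypothesis of (E2) all these coefficients are $O(\eta)$. Hence $Y_i^2=1+O(\eta)$, and so $Y=\xi+O(\eta)$ for a sign vector $\xi$. Then $M\xi+\one=O(\eta)$, which implies \eqref{sat} for small $\eta$.

%--------------------------------------------------------
\subsection{Many blocks of size at least three}\label{ss:three}
Let $\kappa$ have $h$ parts, all at least three, and let $q=e=h$. Put
\[
\Omega:=\diag(1,2,\dots,h),\qquad u:=\Omega^{-1}\one,\qquad P_1:=P_{\ran M^\top},\qquad P_2:=P_{\ran u},
\]
and, with $t:=24mh^2\Gamma$,
\[
U:=t(I-P_1)+P_1,\qquad V:=(I-P_2)+t^{-1}P_2 .
\]
All these matrices are rational. We set
\[
\Phi:=X-Y+\lambda(XY-\Omega^2),\qquad X=hx,\qquad Y=-\tfrac13\Omega+4h\,UyV .
\]

If $\xi$ satisfies \eqref{sat}, take $X=Y=\Omega\diag(\xi)$. Then $\Phi\equiv0$ and $\norm x=1$. The matrix $B:=Y+\frac13\Omega$ satisfies $\norm B\leq4h/3$ and $MBu=M\xi+\one=0$. Thus $P_1BP_2=0$, and
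\[
4hy=U^{-1}BV^{-1}=t^{-1}(I-P_1)B(I-P_2)+(I-P_1)BP_2+P_1B(I-P_2).
\]
Therefore $\norm y\leq1$, which proves (E1).

Assume the hypothesis of (E2). From $MU=M$, $Vu=u/t$, $\norm M\leq3m$ and $\norm u\leq h$ we get
\[
\norm{MYu+\one}=\frac{4h}t\norm{Myu}\leq\frac12 .
\]
Since $\kappa_q\geq3$, the minors of order one give $X-Y=O(\eta)$ and $XY-\Omega^2=O(\eta)$. Hence $Y^2=\Omega^2+O(\eta)$, and so $Y\Omega^2-\Omega^2Y=O(\eta)$. It follows that the off-diagonal entries of $Y$ are $O(\eta)$ and that $Y_{ii}^2=i^2+O(\eta)$. Thus $Yu=\xi+O(\eta)$ for a sign vector $\xi$, and $\norm{M\xi+\one}<1$ for small $\eta$.

%--------------------------------------------------------
\subsection{One block of size at least three and many of size two}\label{ss:mixed}
Here the blocks of size two will force $X$ and $Y$ to be almost diagonal, with all products $X_{aa}Y_{aa}$ small. The longer block adds one determinantal equation. We use it to express the problem of a path avoiding forbidden pairs \cite{GMO}, by means of the classical representation of path sums as determinants, cf.\ \cite{Val}.

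An \emph{occurrence} is a pair $(j,i)$ such that variable $i$ belongs to clause $j$. Two occurrences $(j,i)$ and $(j',i')$ are \emph{in conflict} if $j\neq j'$, $i\neq i'$, and $i$ belongs to clause $j'$ or $i'$ belongs to clause $j$. The instance is solvable if and only if one can select an occurrence in every clause without a conflict. Indeed, a solution defines such a selection, and the variables of such a selection form a solution.

We build a directed graph. Start with vertices $a_1,\dots,a_m$ and put $a_{m+1}:=a_1$. For each occurrence $o$ in clause $j$ add a path from $a_j$ to $a_{j+1}$. Its inner vertices, in any order, are $(o,o)$ and all $(o,o')$ with $o'$ in conflict with $o$. Number the vertices by $1,\dots,q$, where $q\leq m+9m^2$, and let $G$ be the adjacency matrix.

Let $a\mapsto a'$ be the involution that exchanges $(o,o')$ with $(o',o)$ and fixes every $a_j$, and let $\Pi$ be its permutation matrix. A set $\{a,a'\}$ with $a\neq a'$ is a \emph{forbidden pair}. The graph has $3^m$ directed cycles, one for each selection, and all of them pass through $a_1$. The instance is solvable exactly when some cycle contains no forbidden pair.

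Mark one vertex in each forbidden pair. Let $I_1$ be the diagonal projection onto the marked vertices, $I_2:=I-I_1$, and
\[
W(X,Y):=\Pi-(\Pi I_2+X\Pi I_1)\,G\,(I_1+I_2Y).
\]
For diagonal $X,Y$ define the weights $w_a:=X_{a'a'}$ for marked $a$ and $w_a:=Y_{aa}$ otherwise. As any two cycles intersect, for such $X,Y$ we have
\begin{equation}\label{cycles}
\det\big(\Pi W(X,Y)\big)=\det\big(I-\diag(w)G\big)=1-\sum_{\text{cycles }\gamma}\ \prod_{a\in\gamma}w_a .
\end{equation}

Let $\kappa=(\kappa_1,2,\dots,2)$ have $q$ parts, with $\kappa_1\geq3$, and let $e=q$. Put
\[
\varepsilon:=\frac1{4\cdot3^m\Gamma^q},\qquad\beta:=\Big(\frac{2\Gamma^2}\varepsilon\Big)^q,\qquad t:=\frac{4q^2\Gamma\beta\,\Lambda(q,2q^2\Gamma^2)}\varepsilon,\qquad T:=\diag(t,t^2,\dots,t^q),
\]
and set
\[
\Phi:=XY-\varepsilon I+\lambda W(X,Y),\qquad X=TxT^{-1},\qquad Y=T^{-1}yT .
\]

To prove (E1), let $\gamma_0$ be a cycle without a forbidden pair. Let $Y$ be diagonal, with $Y_{a'a'}=\varepsilon$ for the marked vertices $a\in\gamma_0$ and all other diagonal entries equal to one, and let $X=\varepsilon Y^{-1}$. All weights lie in $[\varepsilon,1]$, and those on $\gamma_0$ equal one. So the sum $\Sigma$ in \eqref{cycles} lies in $[1,3^m]$.

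Now replace $Y_{a_1a_1}$ by $1/\Sigma\in[\varepsilon,1]$, keeping $X=\varepsilon Y^{-1}$. This changes only the weight of $a_1$ and makes the sum equal to one. Then $\lambda\Phi=\lambda^2W$ with a singular constant matrix $W$, so $\lambda\Phi$ contains $\kappa$. The matrices $x=X$ and $y=Y$ have norm at most one.

Assume the hypothesis of (E2). The minors of order one give $XY-\varepsilon I=O(\eta)$. The coefficient of $\lambda^{2q}$ in $\det(\lambda\Phi)$ is $\det W$, and $2q<|\kappa|$ because $\kappa_1\geq3$. Hence
\begin{equation}\label{detsmall}
\det W(X,Y)=O(\eta).
\end{equation}
For small $\eta$ the three matrices
\[
XY,\qquad T^{-1}XYT=x\,(T^{-1}YT),\qquad TXYT^{-1}=(TXT^{-1})\,y
\]
lie within $\varepsilon/2$ of $\varepsilon I$. The first gives $|\det x\det y|\geq(\varepsilon/2)^q$. Since $\norm x,\norm y\leq\Gamma$, this implies $\norm{x^{-1}},\norm{y^{-1}}\leq\beta$. The other two then give $\norm{T^{-1}YT},\norm{TXT^{-1}}\leq\beta$. The same bound holds for $TYT^{-1}=y$ and $T^{-1}XT=x$. Consequently, the off-diagonal entries of $X$ and $Y$ are bounded by $\beta/t\leq1$. Their diagonal entries are those of $x$ and $y$, and are bounded by $\Gamma$.

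Let $X^\circ,Y^\circ$ be the diagonal parts of $X,Y$. The entries of $W(X,Y)$ and $W(X^\circ,Y^\circ)$ are bounded by $2q^2\Gamma^2$ and differ by at most $2q^2\Gamma\beta/t$. By \eqref{lip} the two determinants differ by at most $\varepsilon/2$. Moreover,
\[
|X_{aa}Y_{aa}|\leq|(XY)_{aa}|+q\Gamma\beta/t\leq2\varepsilon ,
\]
so $|w_aw_{a'}|\leq2\varepsilon$ for every forbidden pair. If the instance were not solvable, the sum in \eqref{cycles} for $X^\circ,Y^\circ$ would have modulus at most $3^m\cdot2\varepsilon\Gamma^q=1/2$. Then $|\det W(X,Y)|\geq1/4$, contradicting \eqref{detsmall} for small $\eta$. This proves (E2).

%--------------------------------------------------------
\subsection{The general case}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given an instance, put $r:=h(2h+m)+m+9m^2$ and compute $\mu=\mu^{(r)}$. If $\mu_1>2h+m$, use Subsection~\ref{ss:long} with $\kappa=(\mu_1)$. If at least $h$ parts of $\mu$ are at least three, use Subsection~\ref{ss:three} with $h$ of them.

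Otherwise the parts of size at least three contribute at most $h(2h+m)$ to the defect, so $\mu$ has at least $m+9m^2$ parts equal to two. Since $\mu_1\geq3$, Subsection~\ref{ss:mixed} applies with $\kappa=(\mu_1,2,\dots,2)$.

In each case the size $n$ in Proposition~\ref{prop:transfer} is polynomial in $h$ and $m$ and does not depend on $\Gamma$. We may therefore take $\Gamma=2^{n^c+2}$, and the proposition gives the required polynomial time reduction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
The first claim is Theorem~\ref{thm:easy}. In the second case either the index or the number of parts of size at least two is unbounded among the members of $\mathcal F$ of index at least three. So $\mathcal F$ contains all one-part partitions or all partitions $(3,2,\dots,2)$, and Theorem~\ref{thm:hard} applies.
\end{proof}

\begin{remark}
For solvable instances the proof uses only real perturbations of $E$, as one may take $\varepsilon=0$ in Proposition~\ref{prop:pos} when $A=I$. For unsolvable instances it excludes complex perturbations of both coefficients. Hence Theorem~\ref{thm:hard} holds also for real perturbations, and for the distance from a matrix to a prescribed Jordan structure at zero. Because of the exponential gap, it holds as well in the Frobenius norm and in the norm used in \cite{BW}.
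\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
Question (Q1) is answered by \eqref{formula}, exactly in the norm \eqref{dist} and up to the factor $\sqrt2$ in the norm of \cite{BW}. Assuming $\mathrm P\neq\mathrm{NP}$, question (Q2) is settled for all classes of structures closed under deleting and shortening blocks. Such a class is tractable precisely when its members of index at least three have bounded defect. Other classes, whose defect is unbounded but which contain no sequence as in Theorem~\ref{thm:hard}, are not covered. Perturbations preserving a dissipative Hamiltonian structure have not been considered.

\end{document}
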